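# Optimal Decision Tree with Noisy Outcomes: The Price of Non-identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** When test outcomes are noisy, two hypotheses may be impossible to separate. For such instances, Jia, Navidi, Nagarajan and Ravi introduced the *neighborhood stopping criterion*. Their approximation ratio grows linearly in the number $d$ of hypotheses that can be confused with any one of the $m$ hypotheses. We study how far this dependence can be reduced. For non-adaptive policies, we show that the best polynomial-time ratio is $\Theta(\log m+d/\log d)$. The lower bound holds for polylogarithmic $d$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and for $d$ a small power of $m$ under the randomized Exponential Time Hypothesis. For adaptive policies, the Dense versus Random conjecture rules out cost $O(d^{1/4-\varepsilon}\,\mathrm{OPT}+d^{1-\varepsilon})$, even when $d\ge m/2$. We also give an adaptive $O((d+1)^{2/3}\log^4 m)$-approximation, so the nearly linear barrier does not extend to adaptive policies.

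## 1 Introduction

In the *Optimal Decision Tree with Noise* (ODTN) problem, one of $m$ hypotheses is true, and we learn about it by performing binary tests. A known matrix lists the outcome of each test under each hypothesis, except for entries marked $\star$, whose outcomes are persistent coin flips. Jia et al. (2023) designed approximation algorithms for minimizing the expected number of tests. Their main results assume *identifiability*: every two hypotheses have opposite deterministic outcomes on some test.

This assumption fails on their toxic chemical data, where pruning to an identifiable instance leaves 255 of 414 chemicals. They therefore define a *similarity graph*, joining hypotheses that no test separates, and allow testing to stop once the surviving hypotheses lie in one neighborhood of this graph. They obtain an adaptive
$$O(d+\min\{c,r\}+\log m)\text{-approximation},$$
where $d$ is the maximum degree, and $c$ and $r$ bound the number of $\star$'s per hypothesis and per test. The term $d$ comes from a final phase of up to $d$ arbitrary splitting tests.

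The hardness known for this problem is only $\Omega(\log m)$, so one might hope for a logarithmic ratio in general. We show that polynomial losses are necessary. A policy must decide which neighborhood to aim for, and a test is valuable only if it serves many such decisions at once.

| | Earlier ratio | Our ratio | Our lower bound |
|---|---|---|---|
| Non-adaptive | $O((d+1)\log m)$ | $O(\log m+d/\log d)$ | $\Omega(d/\log d)$ |
| Adaptive | $O(d+\min\{c,r\}+\log m)$ | $O((d+1)^{2/3}\log^4m)$ | $d^{1/4-\varepsilon}$ |

*Table 1: ODTN with neighborhood stopping. The $\Omega(\log m)$ hardness for identifiable instances also applies to both rows.*

### 1.1 Contributions

1. **Non-adaptive Setting.** We determine the approximability up to a constant factor.
   - **(a) Hardness:** No polynomial-time algorithm has ratio $o(d/\log d)$, under standard worst-case assumptions; see Theorem 7. In particular, without identifiability the $O(\log m)$ guarantee of Jia et al. (2023) must degrade to $m^{\Omega(1)}$.
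   - **(b) A Matching Algorithm:** An LP rounding achieves $O(\log m+d/\log d)$; see Theorem 9.
2. **Hardness in the Adaptive Setting.** Under the Dense versus Random conjecture, Theorem 12 gives two limits.
   - **(a) The Final Phase:** Its $d$ tests cannot be reduced to $d^{1-\varepsilon}$, even if we also allow $d^{1/4-\varepsilon}\,\mathrm{OPT}$ tests.
   - **(b) Degree versus Noise:** For $1/2\le\gamma<1$, the exponents of $\min\{c,r\}$ and $d$ in the bound above cannot be simultaneously lowered below $\gamma$ and $\gamma(1-\gamma)$, respectively.
3. **A Sublinear Adaptive Ratio.** The term $d$ can be replaced by $d^{2/3}\log^4d$; see Theorem 14.

The adaptive results are not tight. They place the best exponent of $d$ between $1/4$ and $2/3$, and the lower end rests on an average-case conjecture.

### 1.2 Related Work

For identifiable instances, logarithmic hardness follows from Set Cover in the non-adaptive case (Feige, 1998; Jia et al., 2023) and from Chakaravarthy et al. (2011) in the adaptive case. The earlier non-adaptive ratio in Table 1 comes from applying submodular ranking (Azar and Gamzu, 2011) to the OR-combination of $d+1$ coverage functions (Guillory and Bilmes, 2011). We know of no better earlier bound.

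Neighborhood stopping is a noisy form of *Decision Region Determination* (Javdani et al., 2014). Navidi et al. (2020) gave an adaptive algorithm for the noiseless form, with ratio $O(\log m+d)$ for regions of size $d$. A related problem is the evaluation of monotone $k$-term DNF formulas, for which Allen et al. (2013) obtained an $O(k)$-approximation under the uniform distribution.

Our first reduction uses the list-decoding argument familiar from Set Cover hardness (Lund and Yannakakis, 1994; Feige, 1998). Its AND/OR structure resembles *Minimum Monotone Satisfying Assignment* (Dinur and Safra, 2004; Chlamtáč et al., 2023). Our second reduction starts from the hypergraphs behind the $1/4$-exponent hardness of *Minimum $k$-Union* (Chlamtáč et al., 2017). In both reductions, the regions must be realized as neighborhoods defined by the tests themselves. The second must also withstand adaptivity.

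Our algorithms use the time-indexed rounding of Bansal et al. (2010), an inequality of O'Donnell et al. (2005), and the idea of querying influential variables (Blanc et al., 2021).

## 2 Preliminaries

There are $m$ hypotheses, a prior $\pi$, and $n$ unit-cost tests $T:[m]\to\{+,-,\star\}$. The true hypothesis $\bar i$ is drawn from $\pi$. The outcome $\omega_T$ equals $T(\bar i)$ if $T(\bar i)\ne\star$. Otherwise it is an independent fair sign, fixed once and for all.

The test *eliminates* hypothesis $u$ if $T(u)=-\omega_T$, and $K$ denotes the set of survivors. A test *separates* two hypotheses if it assigns $+$ to one and $-$ to the other.

**Definition 1 (Neighborhood Stopping; Jia et al., 2023).** Let $D_j$ consist of $j$ and all hypotheses that no test separates from $j$. Let $\Delta=d+1=\max_j|D_j|$. A policy stops once $K\subseteq D_j$ for some $j\in[m]$, called a **center**. Equivalently, it has eliminated all of $U_j=[m]\setminus D_j$.

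We use three simple facts.

- Once the criterion holds, further tests preserve it.
- Since $\bar i$ survives, every center lies in $D_{\bar i}$.
- From any state, we can stop within $|K|-1$ tests by **splitting**: while some test separates two survivors, perform it.

A non-adaptive policy is a permutation of the tests, followed until the criterion holds. We write $\mathrm{OPT}$ and $\mathrm{OPT}_{\rm NA}$ for the optimal adaptive and non-adaptive expected costs, and assume that at least one test is needed.

Algorithms may be randomized. Their cost can be estimated by simulation, so a gap in the optimum implies hardness of approximation. We write $\log$ for $\log_2$, and read $\log d$ as $1$ when $d\le2$.

Jia et al. (2023) also consider stopping when $K$ is a clique. That criterion needs no dependence on $d$. The fraction of separated pairs with an eliminated member is a coverage function, as in Golovin et al. (2010), whose positive increments are at least $m^{-2}$. The submodular ranking theorems of Jia et al. therefore apply directly.

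## 3 Hardness of the Non-adaptive Problem

In this section we prove the $\Omega(d/\log d)$ lower bound. A *Label Cover* instance is a bipartite graph with sides $X,Y$, alphabets $\Sigma_X,\Sigma_Y$, and a map $\phi_e:\Sigma_X\to\Sigma_Y$ for each edge. A labeling $\sigma$ satisfies $e=(x,y)$ if $\phi_e(\sigma_x)=\sigma_y$. The *value* is the largest probability of satisfying a random edge.

**Theorem 2 (Label Cover).** *3SAT formulas of size $N$ reduce to distinguishing value $1$ from value at most $\delta$:*

1. *in polynomial time, for $\delta=(\log N)^{-C}$ and any constant $C$ (Dinur and Steurer, 2014);*
2. *for any $\delta=\delta(N)$, with $N^{1+o(1)}\delta^{-O(1)}$ edges and alphabets of size $\exp(\delta^{-O(1)})$, in time polynomial in these quantities (Moshkovitz and Raz, 2010).*

We may assume that the $X$-endpoint of a random edge is uniform. To arrange this, replace each $x$ by $\deg(x)$ copies, each joined to all neighbors of $x$, and draw a uniform copy followed by a uniform incident edge. A labeling of the copies is a randomized labeling of the original graph, so the value is unchanged. By taking disjoint copies of the instance, we may also assume $|X|\ge N$.

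### 3.1 The Construction

Let $q$ be a sufficiently large multiple of $100$, and suppose $\delta\le q^{-3}$. Set $h=\lceil\log q\rceil$ and $t=q|X|/100$. Choose an integer $M$ with
$$q|X|\ln(|X||\Sigma_X|+1)\le M\le2^{|X|}.\tag{1}$$

We create $M$ independent *blocks*. For each block, draw the $Y$-endpoint $y$ of a random edge, and then $h$ independent edges $e_k=(x_k,y)$ conditioned on this endpoint. Also draw a uniformly random function $\chi:\Sigma_Y\to[q]$.

The block has $qh$ hypotheses $(a,k)\in[q]\times[h]$, called **items**, and $q$ hypotheses $a\in[q]$, called **hubs**. The items $(a,1),\dots,(a,h)$ form *row* $a$. The prior is uniform. There are three kinds of tests.

- **Address tests.** These $\lceil\log M\rceil$ deterministic tests report the bits of the block index.
- **Private tests.** Each item $(a,k)$ has a test that is $-$ on that item, $\star$ on the hubs of its block other than $a$, and $+$ on all other hypotheses.
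- **Label tests.** For $x\in X$ and $\sigma\in\Sigma_X$, the test $T_{x,\sigma}$ is $\star$ on all hubs. In every block, it is $-$ on the items $(a,k)$ with $x_k=x$ and $a=\chi(\phi_{e_k}(\sigma))$, and $+$ on the other items.

The neighborhood of hub $a$ is its block minus row $a$. The neighborhood of an item consists of that item and $q-1$ hubs. Thus $d=\Theta(q\log q)$ and $m=\Theta(Md)$.

**Lemma 3 (Completeness).** *If the value is $1$, then $\mathrm{OPT}_{\rm NA}\le2|X|$.*

*Proof.* Take a satisfying labeling, and perform the address tests and the tests $T_{x,\sigma_x}$. All survivors then lie in the block of $\bar i$. Let $a^*=\chi(\sigma_y)$ for this block. The items of the block that receive a $-$ from these label tests are exactly those of row $a^*$.

If every label test returns $+$, row $a^*$ is eliminated and hub $a^*$ is a center. If one returns $-$, all other rows are eliminated and any other hub is a center. ∎

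### 3.2 Soundness

**Definition 4 (Resistant Blocks).** A set $S$ of label tests **hits** an item if some test in $S$ is $-$ on it. A block **resists** $S$ if every row contains an unhit item and at least half of the block's items are unhit.

A set of $t$ label tests offers $q/100$ labels per vertex on average. When the value is small, the lists at $x_1,\dots,x_h$ usually have disjoint projections, so $\chi$ sends them to independent rows. Our choice of $h$ then makes a fully hit row unlikely. We formalize this in Appendix A.

**Lemma 5 (Most Blocks Resist).** *Suppose the value is at most $\delta$. With probability at least $1-e^{-M/100}$, every set of at most $t$ label tests is resisted by at least $0.7M$ blocks.*

**Lemma 6 (Soundness).** *If the conclusion of Lemma 5 holds, then $\mathrm{OPT}_{\rm NA}\ge q|X|/400$.*

*Proof.* Consider the first $t$ tests of any permutation. By (1), they include private tests from at most $M/100$ blocks. Hence at least $0.69M$ blocks resist the label tests among them and contribute no private test. With probability at least $0.69\cdot\frac{h}{2(h+1)}>\frac14$, the true hypothesis is an unhit item of such a block.

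All unhit items of that block agree on these $t$ tests, so they all survive. They meet every row, and no neighborhood contains such a set. The cost is therefore at least $t/4$. ∎

**Theorem 7 (Non-adaptive Hardness).** *There are absolute constants $\kappa,\gamma_0>0$ such that, even under the uniform prior, no polynomial-time non-adaptive algorithm has ratio $\kappa d/\log d$:*

1. *on instances with $d=\Theta(\log^Cm)$, for any fixed $C\ge1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$;*
2. *on instances with $d=\Theta(m^\gamma)$, for any fixed $0<\gamma\le\gamma_0$, unless the randomized Exponential Time Hypothesis fails.*

*Proof.* Lemmas 3 and 6 give a gap of $q/800=\Theta(d/\log d)$.

For the first claim, take $q=\Theta((\log N)^C/\log\log N)$, apply Theorem 2(1), and use the smallest $M$ allowed by (1). The reduction takes polynomial time, and $m=N^{\Theta(1)}$.

For the second, take $q=\Theta(N^\eta)$ and apply Theorem 2(2) with $\delta=q^{-3}$. For a small enough absolute constant $\eta>0$, the alphabets have size at most $2^{N^{1/4}}$ and the left side of (1) is at most $N^2$. If $\gamma\le\gamma_0:=\eta/3$, then $M=\lceil d^{1/\gamma-1}\rceil$ satisfies (1) and gives $d=\Theta(m^\gamma)$. The instance has size $2^{O(N^{1/4})}$. A 3CNF formula on $v$ variables has $O(v^3)$ distinct clauses, so we would decide satisfiability in randomized time $2^{o(v)}$. ∎

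## 4 A Matching Non-adaptive Algorithm

We now show that $d/\log d$ is the right order. The algorithm solves a linear program that chooses centers fractionally, and then samples tests.

### 4.1 Rounding a Fractional Center

Some center has fractional weight at least $1/\Delta$, so scaling by $O(\Delta\log m)$ would eliminate its whole set $U_j$. We scale by much less, and each particular center may then be unlikely to succeed. Appendix B shows that in this case many centers have independent chances.

**Lemma 8 (Rounding).** *Fix an outcome vector. Let $y$ be a probability distribution on a set $J$ of at most $\Delta$ hypotheses. Suppose that $w_{jT}\ge0$ and $x_T$ satisfy*
$$\sum_{T\text{ eliminates }u}w_{jT}\ge y_j\quad(j\in J,\ u\in U_j),\qquad x_T\ge\sum_{j\in J}w_{jT}.$$
*Let $L=C(\ln m+\Delta/\ln(\Delta+1))$ for a large absolute constant $C$. Select each test independently with probability $1-e^{-Lx_T}$. With probability at least $7/8$, the selected tests eliminate all of $U_j$ for some $j\in J$.*

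### 4.2 The Linear Program

Sample $n^4$ independent *scenarios* $s=(i,\omega)$, each consisting of a true hypothesis and an outcome vector. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$, every permutation has empirical cost within $1$ of its expected cost. Since costs lie in $[1,n]$, it suffices to approximate the best empirical cost.

For each level $\ell=0,\dots,\ell^*=\lceil\log n\rceil$, we use nonnegative variables $x^\ell_T$, $y^\ell_{sj}$ and $w^\ell_{sjT}$, where $s=(i,\omega)$ and $j\in D_i$. Write $Y_s^\ell=\sum_jy_{sj}^\ell$. We minimize the average over $s$ of $\sum_\ell2^\ell(1-Y_s^\ell)$, subject to
$$\sum_Tx_T^\ell\le2^\ell,\qquad\sum_jw_{sjT}^\ell\le x_T^\ell,\qquad Y_s^0\le\dots\le Y_s^{\ell^*}=1,$$
$$\sum_{T\text{ eliminates }u\text{ in }s}w_{sjT}^\ell\ge y_{sj}^\ell\qquad(u\in U_j).$$

**Algorithm 1 (Non-adaptive).**

1. Sample the scenarios and solve the linear program.
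2. For each $\ell$, form a batch containing each test independently with probability $1-e^{-2Lx_T^\ell}$. Discard the batch if it has more than $16L2^\ell$ tests.
3. List the batches in order, followed by all remaining tests, omitting repetitions.

**Theorem 9 (Non-adaptive Approximation).** *Algorithm 1 is a polynomial-time $O(\log m+d/\log d)$-approximation.*

*Proof.* Given a permutation, let $x^\ell$ indicate its first $\min\{2^\ell,n\}$ tests. Suppose scenario $s$ stops at time $t_s$ with center $j$. Whenever $2^\ell\ge t_s$, set $y^\ell_{sj}=1$ and $w^\ell_{sjT}=x^\ell_T$. Set all other variables to zero. This solution is feasible, and $s$ contributes at most $2t_s$. Hence the LP value is at most twice the best empirical cost.

Now fix $s$ in the optimal LP solution, and let $\ell_s$ be the first level with $Y_s^\ell\ge1/2$. For each $\ell\ge\ell_s$, apply Lemma 8 to $y_s^\ell/Y_s^\ell$, $w_s^\ell/Y_s^\ell$ and $2x^\ell$. The batch is discarded with probability at most $1/8$ by Markov's inequality, so it stops $s$ with probability at least $3/4$.

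The batches are independent. Treating the remaining tests as one more level, the expected stopping time is at most
$$\sum_{\ell\ge\ell_s}32L2^\ell\,4^{-(\ell-\ell_s)}=O(L2^{\ell_s}).$$
Finally, $2^{\ell_s}\le1+2\sum_\ell2^\ell(1-Y_s^\ell)$. Averaging over $s$ completes the proof. ∎

## 5 Hardness of the Adaptive Problem

An adaptive policy solves the instances of Section 3 easily, by finding the block and then testing one row. In this section we use the noise itself to hide which center will work.

**Assumption 1 (Dense versus Random).** For all constants $A\ge2$, integer $s>A$ and $0<\theta<1$, no randomized polynomial-time algorithm distinguishes, with probability $1-o(1)$, the following $s$-uniform hypergraphs on $N$ vertices.

- **Dense:** any hypergraph in which some $\lceil N^{1/A}\rceil$ vertices span at least $N^{1-\theta}$ edges.
- **Random:** each $s$-set is an edge independently with probability $N^{A-s}$.

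This follows from Conjecture 1.5 of Chlamtáč et al. (2017), read for randomized algorithms, with log-density $A-1$ and planted log-density $A-1-\theta$. We may assume that there are at most $N^A$ edges, since otherwise we can answer "dense".

### 5.1 The Construction

Fix $A$, let $1/\theta\ge20$ be an integer, and set $s=\lceil A\rceil/\theta^2$. Constants may depend on $A$ and $\theta$, and $N$ is sufficiently large.

Choose $w\in\{1,\lceil\log N\rceil\}$, and put $W=2^w$ and $\beta=1-1/W$. Let $h$ be the largest integer with $\beta^{hs}\ge N^{-(1-2\theta)}$. Then
$$h=\Theta(W\log N),\qquad p:=\beta^h\ge N^{-1/s},\qquad p^s=\Theta(N^{-(1-2\theta)}).$$
Set $H=\lceil10s/p\rceil$ and $R=\lceil5\log N\rceil+1$. The prior is uniform on four kinds of hypotheses, the first two of which are arranged in $R$ *layers*.

- **Items.** In each layer, every vertex has $H$ disjoint *bundles* of $h$ items.
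- **Hubs.** In each layer, every edge has a hub. For each vertex of the edge, the hub independently picks one of that vertex's $H$ bundles in the layer, uniformly at random. The union of these $s$ bundles is its *demand*.
- **Blockers.** There are $NW$ blockers.
- **Roots.** There are as many roots as all other hypotheses together.

There are two kinds of tests.

- **Coin tests.** Each item has $w$ tests that are $-$ on the item, $+$ on the hubs demanding it, and $\star$ elsewhere.
- **Blocker tests.** Each blocker has a test that is $-$ on the blocker, $+$ on all roots and items, and $\star$ elsewhere.

For a hub $j$, the set $U_j$ is exactly its demand. For a root or an item, $U_j$ contains every blocker. For a blocker, it contains every root. Counting gives
$$NW\le m/2\le d\le m\le N^{A+\theta},\qquad c\le n\le WN^{1+\theta}.\tag{2}$$

### 5.2 The Gap

When all coins are fair, a given demand can be eliminated with probability $p^s$. A dense vertex set lets us examine many more than $p^{-s}$ demands using few coins.

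In a random hypergraph, a cheap policy can examine a $\theta$ fraction of the vertices of only a few edges. Its earlier observations say little about the rest of those demands, so adaptivity gives little advantage. Both claims are proved in Appendix C.

**Lemma 10 (Dense Case).** *With probability $1-o(1)$, $\mathrm{OPT}\le WN^{1/A+\theta}$.*

**Lemma 11 (Random Case).** *With probability $1-o(1)$, $\mathrm{OPT}\ge WN^{1-5\theta}$.*

**Theorem 12 (Adaptive Hardness).** *Under Assumption 1, for every sufficiently small $\varepsilon>0$, no polynomial-time adaptive algorithm achieves either of the following, even under the uniform prior:*

1. *cost $O(d^{1/4-\varepsilon}\,\mathrm{OPT}+d^{1-\varepsilon})$ on instances with $d\ge m/2$;*
2. *ratio $O(d^{\gamma(1-\gamma)-\varepsilon}+\min\{c,r\}^{\gamma-\varepsilon}+\operatorname{polylog}m)$, for a fixed $\gamma\in[1/2,1)$.*

*Proof.* Choose $\theta<\varepsilon/7$. For the first claim, take $A=2$ and $w=\lceil\log N\rceil$. By (2) and Lemma 10, the algorithm has cost $O(N^{2+2\theta-2\varepsilon})$ in the dense case. By Lemma 11, every policy costs at least $N^{2-5\theta}$ in the random case. Simulating the algorithm distinguishes the two.

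For the second claim, take $A=1/(1-\gamma)$ and $w=1$. The lemmas give a gap of $N^{\gamma-6\theta}$. By (2), the claimed ratio is $O(N^{\gamma+\theta-\varepsilon})$, which is polynomially smaller. ∎

## 6 An Adaptive Ratio Sublinear in the Degree

Finally, we show that Theorem 7 has no adaptive counterpart. We start from an arbitrary state with survivor set $K$, and put $k=\max\{|K|,\Delta,2\}$. Let $V$ denote the optimal expected remaining cost at the current state, and let $V_0\ge1$ be its initial value.

### 6.1 A Known Noise Pattern

First suppose that the unperformed tests follow a known product distribution $\nu$, in which each outcome is constant or a fair sign. If some center is reasonably likely to work, we try it. Otherwise, a cheap policy can exist only if some test has large total influence on the centers, and we perform that test. Appendix D gives the details.

**Lemma 13 (Known Noise Pattern).** *Given $\nu$, a set $J$ of at most $\Delta$ hypotheses, and an integer $1\le B\le k$, there is a polynomial-time policy with the following properties. It performs at most $Q(B)=\Theta(B\Delta^{2/3}\log k)$ tests, where $Q(B)\ge B$. If some policy stops within $B$ tests at a center in $J$ with $\nu$-probability at least $3/4$, then this policy stops with $\nu$-probability at least $1/3$.*

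### 6.2 The Overall Algorithm

Following the majority-path idea of Navidi et al. (2020), we compare the true hypothesis with the most likely entry of each test. Under the current posterior, let $o_T\in\{+,-,\star\}$ be the most likely value of $T(\bar i)$, and let $e_T=\Pr[T(\bar i)\ne o_T]$. Let $\nu$ be the product distribution described by the entries $o_T$. These quantities are recomputed after every test in Step 1 below.

**Algorithm 2 (Adaptive).** For each power of two $B\le k$ in increasing order, repeat the following $\lceil13\ln k\rceil$ times.

1. While an unperformed test has $e_T\ge1/(20Q(B))$, perform it.
2. Draw $i'$ from the posterior and run the policy of Lemma 13 with $\nu$, $J=D_{i'}$ and $B$. Abandon that policy if an outcome is impossible under $\nu$.

Finish by splitting. Throughout, halt as soon as the stopping criterion holds.

**Theorem 14 (Adaptive Approximation).** *Algorithm 2 has expected cost $O(\Delta^{2/3}\log^4k)\,V_0$. Consequently, neighborhood stopping admits polynomial-time approximations with ratios*
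$$O((d+1)^{2/3}\log^4m)\qquad\text{and}\qquad O(d^{2/3}\log^4d+\min\{c,r\}+\log m).$$

*Proof.* **Cost of Step 1.** Let $\rho_i\in\{0,\frac12,1\}$ be the probability that $T$ returns $+$ under $i$. Let $i,i'$ be independent draws from the posterior. By Pinsker's inequality, performing $T$ lowers the posterior entropy in expectation by at least
$$2\operatorname{Var}(\rho_i)=\mathbb E(\rho_i-\rho_{i'})^2\ge\tfrac14\Pr[T(i)\ne T(i')]\ge e_T/4.$$
The entropy is at most $\ln k$, so each execution of Step 1 has expected cost at most $80Q(B)\ln k$.

**Success of Step 2.** Suppose $V\le B/10$ when Step 2 begins. Draw $i$ from the posterior and, independently, $x\sim\nu$. Generate the real outcomes by using $x_T$ when $T(i)=o_T$, and sampling according to $T(i)$ otherwise.

Any policy with at most $Q(B)$ tests, when run on $x$, meets a test with $T(i)\ne o_T$ with probability at most $1/20$. Outside this event, its real run and its run on $x$ coincide.

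The optimal policy stops within $B$ real tests with probability at least $0.9$. So with probability at least $0.85$ over $(i,x)$, its run on $x$ stops within $B$ tests at a center in $D_i$. By Markov's inequality, the premise of Lemma 13 holds for $J=D_{i'}$ with probability at least $0.4$. Step 2 therefore stops with probability at least $0.4/3-0.05>1/13$.

**Total cost.** After an extra test, the previously optimal policy can still be followed. Hence $V$ is a nonnegative supermartingale, and it ever exceeds $B/10$ with probability at most $10V_0/B$. The repetitions for $B$ thus all fail with probability at most $10V_0/B+1/k\le11V_0/B$.

It follows that each value $B$ is reached with probability $O(V_0/B)$, and then costs $O(Q(B)\log^2k)$ in expectation. The final splitting costs at most $k$ and is reached with probability $O(V_0/k)$. Summing over the $O(\log k)$ values of $B$ proves the cost bound.

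The first ratio follows by starting from the initial state. For the second, begin with the first phase of Jia et al. (2023, Section 7), which reaches $|K|\le\Delta$ at expected cost $O(\min\{c,r\}+\log m)\,\mathrm{OPT}$. At that point $\mathbb E V\le\mathrm{OPT}$, and we run Algorithm 2. ∎

## Appendix A. Proof of Lemma 5: Most Blocks Resist

Fix a set $S$ of at most $t$ label tests, and let $\Lambda_x=\{\sigma:T_{x,\sigma}\in S\}$. For a random block, put $P_k=\phi_{e_k}(\Lambda_{x_k})$. Item $(a,k)$ is hit exactly when $a\in\chi(P_k)$.

Call $k$ *short* if $|\Lambda_{x_k}|\le q/4$. Since $x_k$ is uniform, $\mathbb E|\Lambda_{x_k}|\le q/100$, and $k$ fails to be short with probability at most $1/25$. So at least $2h/3$ indices are short, except with probability $3/25$. When this holds, at least $(2h/3)(3q/4)=qh/2$ items are unhit.

For $k\ne k'$, let $\eta$ be the probability that both are short and $P_k\cap P_{k'}\ne\emptyset$. Consider the following random labeling, in which labels from empty lists are chosen arbitrarily.

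- Each $x$ takes a uniform element of $\Lambda_x$.
- Each $y$ draws an edge $e'=(x',y)$ from the conditional edge distribution, and takes $\phi_{e'}(\sigma')$ for an independent uniform $\sigma'\in\Lambda_{x'}$.

This labeling has expected value at least $\eta(4/q)^2$. Hence $\eta\le\delta q^2\le1/q$. Except with probability $h^2/q$, the sets $P_k$ for short $k$ are therefore pairwise disjoint.

Condition on edges for which both events hold. For a fixed row $a$, the events $a\in\chi(P_k)$ over short $k$ are independent, and each has probability at most $1/4$. So some row is fully hit with probability at most $q\,4^{-2h/3}\le q^{-1/3}$.

For large $q$, a block thus resists $S$ with probability at least $1-3/25-h^2/q-q^{-1/3}\ge0.8$. By Hoeffding's inequality, fewer than $0.7M$ blocks resist with probability at most $e^{-M/50}$. By (1), there are at most $(|X||\Sigma_X|+1)^t\le e^{M/100}$ choices of $S$. A union bound completes the proof. ∎

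## Appendix B. Proof of Lemma 8: Rounding

Selecting more tests cannot hurt, so assume $x_T=\sum_jw_{jT}$. We generate the selection by letting each $j\in J$ independently select each $T$ with probability $1-e^{-Lw_{jT}}$. For any $A\subseteq J$ and hypothesis $u$,
$$\Pr[u\text{ survives the tests selected by }A]\le\exp\Big(-L\sum_{j\in A:\,u\in U_j}y_j\Big).\tag{3}$$

We fix a large absolute constant $\Delta_0$ first, and then choose $C\ge16$ sufficiently large. If $\Delta\le\Delta_0$, some $y_j\ge1/\Delta_0$. Then $U_j$ is eliminated except with probability $me^{-L/\Delta_0}\le1/8$. From now on assume $\Delta>\Delta_0$, and write $\lambda=\ln^2\Delta$.

**Step 1: Only Light Hypotheses Matter.** Let $z_u=\sum_{j:u\in U_j}y_j$. Since
$$\sum_u(1-z_u)=\sum_jy_j|D_j|\le\Delta,$$
at most $2\Delta$ hypotheses have $z_u<1/2$. Call $u$ *light* if $z_u<\lambda/\Delta$. There are at most $2\Delta$ light hypotheses. By (3), all other hypotheses are eliminated, except with probability
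$$me^{-L/2}+2\Delta e^{-L\lambda/\Delta}\le1/16.$$

Let $F_j$ be the set of light members of $U_j$. It remains to show that some $F_j$ is eliminated with probability at least $15/16$. We may assume that every $F_j$ is nonempty, which implies $y_j<\lambda/\Delta$ for all $j$.

**Step 2: Many Good Centers.** We have $\sum_jy_j|F_j|=\sum_{u\text{ light}}z_u\le2\lambda$. Therefore
$$J'=\{j:y_j\ge1/(4\Delta),\ |F_j|\le8\lambda\}$$
has $y$-mass at least $1/2$. Put $z'_u=\sum_{j\in J':\,u\in F_j}y_j$. Exchanging sums gives
$$\sum_{j\in J'}y_j\sum_{u\in F_j}\frac1{z'_u}\le2\Delta.$$
Call $j\in J'$ *good* if $\sum_{u\in F_j}1/z'_u\le8\Delta$. The good indices have mass at least $1/4$, so there are at least $\Delta/(4\lambda)$ of them.

**Step 3: Independent Chances.** For $j\in J'$, let $\Gamma(j)=\{j'\in J':F_j\cap F_{j'}\ne\emptyset\}$. A light hypothesis belongs to at most $4\lambda$ sets $F_{j'}$ with $j'\in J'$. Hence $|\Gamma(j)|\le32\lambda^2$, and by symmetry $\Gamma(j)$ meets $\Gamma(j')$ for at most $1024\lambda^4$ indices $j'$. We can thus greedily choose at least $\Delta/(4096\lambda^5)$ good indices whose sets $\Gamma(j)$ are pairwise disjoint.

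For each chosen $j$, consider the event that the tests selected by $\Gamma(j)$ eliminate $F_j$. These events are independent. Eliminating any one hypothesis is an increasing event in the selections. By Harris's inequality, (3), and the bound $1-e^{-a}\ge a/(1+a)\ge e^{-1/a}$, each event has probability at least
$$\prod_{u\in F_j}(1-e^{-Lz'_u})\ge\exp\Big(-\sum_{u\in F_j}\frac1{Lz'_u}\Big)\ge e^{-8\Delta/L}\ge\frac1{\sqrt{\Delta+1}}.$$
All of them fail with probability at most $\exp\big(-\Delta/(4096\lambda^5\sqrt{\Delta+1})\big)$, which is at most $1/16$ by the choice of $\Delta_0$. ∎

## Appendix C. Details of Section 5

### C.1 Proof of Lemma 10: The Dense Case

Perform every coin test of every item belonging to a vertex of the dense set, and finish by splitting if necessary. The first part uses $R\lceil N^{1/A}\rceil Hhw=o(WN^{1/A+\theta})$ tests.

Fix the true hypothesis. In all layers but at most one, the coin outcomes are independent fair signs. In such a layer, each tested item is eliminated independently with probability $\beta$, and so each tested bundle with probability $p$.

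Let $Z$ count the edges inside the dense set whose demand in this layer is eliminated. We take probabilities over both the outcomes and the hubs' choices. Then $\mathbb EZ\ge N^{1-\theta}p^s\ge N^\theta$.

Two distinct edges choose the same bundle at a shared vertex with probability $1/H$. Their joint success probability is therefore at most
$$p^{2s}\Big(1+\frac1{Hp}\Big)^s\le e^{0.1}p^{2s}.$$
Chebyshev's inequality gives $\Pr[Z=0]\le N^{-\theta}+0.11\le1/2$.

The layers are independent, so splitting is needed with probability at most $2^{-(R-1)}\le N^{-5}$. Average over the true hypothesis and apply Markov's inequality. With probability at least $1-1/N$ over the construction, splitting is needed with probability at most $N^{-4}$.

Splitting never repeats a test, so it then adds at most $nN^{-4}\le1$ to the expected cost. ∎

### C.2 Proof of Lemma 11: The Random Case

Let $t=\lfloor N^{1-5\theta}\rfloor$. For a fixed set of $t$ vertices, the expected number of edges with at least $\theta s$ vertices in the set is at most
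$$t^{\theta s}N^{s-\theta s}N^{A-s}\le N^{A-5\theta^2s}\le1.$$
There are $3t$ or more such edges with probability at most $1/(3t)!\le t^{-3t}\le N^{-2t}$. By a union bound over at most $N^t$ sets, with probability $1-o(1)$ every set of at most $t$ vertices has fewer than $3t$ such edges.

Fix such a hypergraph, any choices of the hubs, and any policy. Condition on the true hypothesis being a root, which has probability $1/2$. The coin outcomes are then independent and fair, and a blocker test eliminates only its own blocker.

Consider the first $\tau=\lfloor\theta ht\rfloor$ tests. Since $\tau<NW$, a blocker and a root survive. The policy can therefore stop only by eliminating the demand of a hub.

Call an item *touched* once one of its coin tests is performed. Call a vertex *open* once at least $\theta h$ of its items, over all layers and bundles, are touched. Call a hub *triggered* once $\theta s$ vertices of its edge are open. At most $t$ vertices become open, so fewer than $3tR$ hubs are triggered.

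A hub must be triggered before its demand is eliminated. Each test opens at most one vertex, so at the triggering time exactly $\theta s$ vertices of the edge are open. At least $(1-\theta)^2sh$ demanded items are then untouched, and their coins are independent of the history. The conditional probability that each of them has a $+$ coin is at most
$$(p^s)^{(1-\theta)^2}=O(N^{-(1-4\theta)}).$$

Summing over hubs, the probability of stopping within $\tau$ tests is at most $3tR\cdot O(N^{-(1-4\theta)})=o(1)$. The expected cost is therefore at least $\tau/3\ge WN^{1-5\theta}$. ∎

## Appendix D. Proof of Lemma 13: A Known Noise Pattern

Let $x\sim\nu$ be the outcome vector, and let $b=\lceil CB\log k\rceil$ for a large constant $C$.

### D.1 A Greedy Subroutine

For $F\subseteq K$ and an integer $a\ge0$, the decision tree $\mathrm{Greedy}(F,a)$ repeatedly performs an unperformed test having a possible outcome that eliminates the most survivors of $F$. It succeeds once at most $a$ members of $F$ survive. It gives up after $b$ tests or when no test remains.

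Call $x$ *feasible* for $(F,a)$ if some $B$ tests leave at most $a$ survivors of $F$ under $x$. We claim that
$$\Pr[x\text{ is feasible and }\mathrm{Greedy}(F,a)\text{ fails}]\le\frac1{100k}.\tag{4}$$

Each step obtains its maximizing outcome with conditional probability at least $1/2$. On a feasible $x$, every such step removes at least a $1/B$ fraction of the excess of survivors over $a$. Thus more than $B\ln k$ such steps imply success, and Chernoff's bound gives (4).

If $B\ge\Delta^{1/3}$, run $\mathrm{Greedy}(K,\Delta)$ and, if it succeeds, finish by splitting. This uses at most $b+\Delta=O(B\Delta^{2/3}\log k)$ tests. Under the premise of the lemma, $x$ is feasible with probability at least $3/4$, so we stop with probability at least $0.74$.

For the rest of the proof, assume $B<\Delta^{1/3}$.

### D.2 Influences

For a $\{0,1\}$-valued function $f$, let $\mathrm{Inf}_T(f)$ be the probability that $f$ changes when $x_T$ is resampled. If $f$ has a decision tree of depth $b$, then
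$$\sum_T\mathrm{Inf}_T(f)\le b\,\mathbb Ef.\tag{5}$$
Indeed, for a fair coordinate, $\mathrm{Inf}_T(f)$ is the probability that $f(x)=1$ and flipping $x_T$ changes $f$. Only a queried coordinate can have this effect.

We also use the two-function inequality of O'Donnell et al. (2005). If a $\{0,1\}$-valued function $g$ is computed by a tree that queries $T$ with probability $\delta_T$, then
$$\operatorname{Cov}(f,g)\le\sum_T\delta_T\,\mathrm{Inf}_T(f).\tag{6}$$
To verify this normalization, resample the coordinates queried on $x$ one at a time, in query order. The final vector has law $\nu$ and is independent of $g(x)$. Given the earlier answers, the current vector has law $\nu$, so resampling the next coordinate $T$ changes $f$ with probability $\mathrm{Inf}_T(f)$. Summing over the steps gives (6).

### D.3 The Policy

For $j\in J$, let $f_j(x)$ indicate that the fixed tree $\mathrm{Greedy}(K\cap U_j,0)$ succeeds. Conditioned on the outcomes seen so far, define
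$$p_j=\mathbb Ef_j,\qquad I_T=\sum_{j\in J}\mathrm{Inf}_T(f_j),\qquad\Phi=\sum_{T\text{ unperformed}}I_T.$$

Set $\tau=1/(4\sqrt{B\Delta})$. In each iteration, estimate every $p_j$ within $\tau/4$ and every $I_T$ within $1/(16B)$ by sampling. Then apply the first available rule.

1. If the estimate of some $p_j$ is at least $3\tau/4$, run the tree for $f_j$, reusing known outcomes. Stop if it succeeds.
2. If the estimate of $I_T$ is at least $3/(16B)$ for some unperformed $T$, perform $T$.
3. Otherwise, give up.

There are at most $n+\Delta+1$ iterations. Polynomially many samples therefore make all estimates accurate with probability at least $0.99$. We analyze the run in which inaccurate estimates are replaced by exact values, losing $0.01$ in success probability.

**Cost.** Each use of Rule 1 stops with probability at least $\tau/2$. This rule therefore costs at most $2b/\tau$ tests in expectation.

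At the first use of Rule 2, all $p_j<\tau$, so $\Phi\le b\Delta\tau$ by (5). Performing any test $T$ preserves the other influences in expectation, and hence lowers $\Phi$ by $I_T$ in expectation. Under Rule 2 this decrease is at least $1/(8B)$. So Rule 2 costs at most $8Bb\Delta\tau$ tests in expectation.

The total expected cost is at most $10b\sqrt{B\Delta}$.

**Success.** Fix the policy promised by the lemma, truncated after $B$ tests. We may take it to be deterministic. Let $g_j(x)$ indicate that it stops with $j$ as the smallest valid center in $J$. Then $\sum_jg_j\le1$.

Let $v$ be the conditional expectation of $\sum_jf_jg_j$ given our observations. It is a martingale in $[0,1]$, and by (4) it starts at no less than $0.74$. Applying the maximal inequality to $1-v$, it ever falls below $1/2$ with probability at most $0.52$.

Suppose that $v\ge1/2$ and Rule 1 is unavailable. Then (6), applied under the conditional distribution, gives
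$$\frac14\le v-\tau\le\sum_j\operatorname{Cov}(f_j,g_j)\le\sum_T\delta_TI_T\le B\max_TI_T.$$
So Rule 2 is available. We therefore give up with probability at most $0.52$.

Finally, truncate the policy after $100b\sqrt{B\Delta}=O(B\Delta^{2/3}\log k)$ tests. By Markov's inequality, this loses at most $0.1$ in success probability. The policy stops with probability at least $1-0.52-0.1-0.01>1/3$. ∎
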